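# Light Edges in the Weighted Contradiction Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Campbell and Ibaibarriaga showed that a concept class has VC dimension at least $m$ exactly when its weighted contradiction graph of order $m$ contains a *balanced* clique on $2^m$ vertices. Each vertex of such a clique meets $m$ edges of weight one. We determine how far this requirement can be relaxed. Let $\Delta_m$ be the smallest possible maximum weight-one degree of a clique on $2^m$ vertices in the graph of order $m$. We prove that, for every binary class of infinite clique dimension, either $\Delta_m=m$ for all $m$, or $\Delta_m=\Theta(2^{m/r})$ for a positive *integer* $r$, with constants depending on the class. The second case occurs exactly when the class is PAC learnable, and $r$ is the largest number of arbitrarily deep mistake trees that it shatters simultaneously. In that case a constant fraction of the vertex pairs in every such clique have weight at most $r$, and $r$ cannot be lowered. We also show that, for $m\le D\le 2^m$, the VC dimension forced by a clique on $2^m$ vertices with weight-one degrees at most $D$ is $\Theta(m/\log(2D/m))$.

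## 1 Introduction

The contradiction graph of Alon et al. [AMSY24] joins two realizable datasets of size $m$ when they label some point differently. Its cliques have at most $2^m$ vertices, and we call a clique of this size *full*. Full cliques alone do not obstruct PAC learning, since thresholds have them at every order. Campbell and Ibaibarriaga [CI] therefore weighted each edge by its number of contradictions. They proved that a full clique comes from a shattered set if every vertex meets exactly $\binom mi$ edges of weight $i$ for each $i$.

In this note we ask how close a learnable class can come to containing such a clique. We measure this using only the edges of weight one. Write $\Delta_m(\mathcal C)$ for the least maximum weight-one degree of a full clique of order $m$. Our main result is that every nonempty binary class $\mathcal C$ satisfies exactly one of the following:

1. There is no full clique once $m$ is large.
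2. $\Delta_m(\mathcal C)=\Theta(2^{m/r})$ for an integer $r$ with $1\le r\le \mathrm{VCdim}(\mathcal C)<\infty$, where the constants depend on $\mathcal C$.
3. $\Delta_m(\mathcal C)=m$ for every $m$, and $\mathrm{VCdim}(\mathcal C)=\infty$.

Every positive integer $r$ occurs. No class has a growth rate such as $m^2$, $2^{\sqrt m}$ or $2^{2m/3}$.

In **Section 2**, we collect definitions and tools. These include the *forest dimension*, which turns out to be the integer $r$.

In **Section 3**, **Theorem 3.1** determines, up to an absolute constant factor, the VC dimension forced by a full clique of given weight-one degree. By **Corollary 3.1**, balance can be replaced in the characterization of PAC learnability by weight-one degree $2^{o(m)}$. It cannot be replaced by degree at most $2^{\varepsilon m}$ for any fixed $\varepsilon>0$.

In **Section 4**, we find the growth rate of each individual class. **Theorem 4.1** shows that, when the VC dimension is finite and the forest dimension is $r\geq 1$, a constant fraction of the pairs in any full clique have weight at most $r$. **Theorem 4.2** deduces the classification above. The constants in this section are very poor, and we do not optimize them.

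**Section 5** lists the questions that we leave open.

### 1.1 Previous Work

Alon et al. [AMSY24] proved that the clique number of the contradiction graph is either $2^m$ for all $m$ or bounded by a polynomial, according to whether the Littlestone dimension is infinite or finite. Our classification subdivides the first case, in which the clique number carries no further information.

The closest result to ours is the balanced clique theorem [CI, Theorem 4.1]. The appendix of that paper weakens its hypothesis to exact regularity conditions on the edges of weights $1$, $m-1$ and $m$. Later, Campbell, Ibaibarriaga and Reyzin [CIR26] characterized $\mathrm{VCdim}\ge m$ in the unweighted graph by *cube-trace cliques*. They also showed that the sequence of contradiction graphs determines the realizable datasets of each length up to signed relabeling. These criteria recognize an exact Boolean cube or reconstruct the datasets. They do not bound the weights in an arbitrary full clique, which is our subject.

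A full clique is a partition of a Boolean cube into subcubes of equal size, a connection noted in [CIR26]. Partitions in which every two parts conflict exactly once are studied by Sloan, Szörényi and Turán [SST05]. Brise and Gärtner [BG09] identify subcube partitions with nondegenerate violator spaces.

Forest dimension is a version, for mistake trees in a single class, of the depth of Shelah's patterns of independent orders. These patterns are studied in model theory by Guingona and Hill [GH13]. We know of no earlier link between them and the weights in cliques. Our proofs also adapt the balanced example argument of [AMSY24] and an entropy bound for subcube partitions used by O'Donnell and Servedio [OS07]. We indicate where these enter.

## 2 Preliminaries

### 2.1 Learning Theory

A concept class is a nonempty set $\mathcal C\subseteq\{0,1\}^{\mathcal X}$. As in [CI], we identify PAC learnability with finite VC dimension [BEHW89]. We write $\log$ for the binary logarithm.

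**Lemma 2.1** ([Sau72]). *If $\mathrm{VCdim}(\mathcal C)\le d$, then $\mathcal C$ induces at most $(ei/d)^d$ labelings on any $i\ge d\ge1$ points.*

A *mistake tree* of depth $L$ is a complete binary tree of depth $L$ whose internal nodes carry points of $\mathcal X$. The two edges leaving a node carry opposite labels, so each branch is a sequence of $L$ labeled examples.

**Definition 2.1** (Forest Dimension). *An $(n,L)$-forest is a list of $n$ mistake trees of depth $L$. It is* shattered *by $\mathcal C$ if every union of one branch from each tree is realizable. The* forest dimension *$\mathrm{FD}(\mathcal C)$ is the supremum of all $n\ge0$ such that $\mathcal C$ shatters an $(n,L)$-forest for every $L$.*

Thus $\mathrm{FD}(\mathcal C)=0$ exactly when the Littlestone dimension is finite. A shattered $(n,1)$-forest is a shattered set of size $n$, so $\mathrm{FD}(\mathcal C)\le\mathrm{VCdim}(\mathcal C)$.

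**Example 2.1.** Let $\mathrm{Thr}_r$ consist of the functions $(i,j)\mapsto\mathbf 1[j\ge\theta_i]$ on $[r]\times\mathbb Z^+$, for $\theta_1,\dots,\theta_r\in\mathbb Z^+$. Binary search in each copy of $\mathbb Z^+$ gives a shattered $(r,L)$-forest. Two points in the same copy are never shattered. Hence $\mathrm{FD}(\mathrm{Thr}_r)=\mathrm{VCdim}(\mathrm{Thr}_r)=r$.

### 2.2 Full Cliques

**Definition 2.2** ([AMSY24, CI]). *The vertices of the weighted contradiction graph $G_m^{(\omega)}(\mathcal C)$ are the realizable datasets of size $m\geq 1$. The weight $\omega(S,T)$ is the number of points that occur in both $S$ and $T$ with opposite labels. Two vertices are adjacent when their weight is positive.*

**Definition 2.3.** *A* full clique *is a clique $Q$ in $G_m^{(\omega)}(\mathcal C)$ with $2^m$ vertices. Let $W_1$ be the graph formed by its edges of weight one. Write $\Delta(Q)$ and $\bar\Delta(Q)$ for the maximum and average degrees of $W_1$. Let $\Delta_m(\mathcal C)$ be the minimum of $\Delta(Q)$ over full cliques of order $m$, or $\infty$ if there are none.*

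The *clique dimension* is the supremum of the orders at which a full clique exists.

**Lemma 2.2** ([AMSY24]). *A class has finite clique dimension if and only if it has finite Littlestone dimension.*

We use the following notation whenever a full clique $Q$ is fixed. Let $X$ be the finite set of points occurring in $Q$. We identify labelings in $\{0,1\}^X$ with subsets of $X$ and write $\oplus$ for symmetric difference. In particular, $g\oplus x$ is $g$ with the label of $x$ flipped.

The labelings consistent with a dataset of $Q$ form a subcube of measure at least $2^{-m}$, and these $2^m$ subcubes are disjoint. They therefore partition $\{0,1\}^X$, and each dataset has exactly $m$ distinct points. Let $T(g)$ be the unique member of $Q$ consistent with $g$, and let
$$\sigma(g)=\mathrm{supp}(T(g))$$
be its set of points.

**Lemma 2.3.** *Every full clique has the following properties.*

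(a) *$x\in\sigma(g)$ if and only if $T(g)\ne T(g\oplus x)$. In particular, whether $x\in\sigma(g)$ does not depend on $g(x)$.*

(b) *$T(g)$ and $T(g')$ contradict exactly on $\sigma(g)\cap\sigma(g')\cap(g\oplus g')$. This set is empty if and only if $T(g)=T(g')$.*

(c) *The distance from $S$ to $T$ in $W_1$ is at most $\omega(S,T)$.*

(d) *If $g_1,\dots,g_k$ agree outside $Y\subseteq X$ and the datasets $T(g_j)$ are distinct, then $\sum_j2^{-|\sigma(g_j)\cap Y|}\le1$.*

*Proof.* Parts (a) and (b) follow from the definitions. For (c), choose a labeling that agrees with $S$ on $\mathrm{supp}(S)$ and with $T$ on $\mathrm{supp}(T)\setminus\mathrm{supp}(S)$. Flip the points of contradiction one at a time. By (b), each flip leaves the dataset unchanged or crosses an edge of weight one, and we end at $T$. Part (d) is Hansel's volume argument [Han64]: the summands are the measures of disjoint subcubes of the cube obtained by fixing the labels outside $Y$. □

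### 2.3 Counting Inequalities

The first inequality is the standard count of boxes, obtained by applying Cauchy–Schwarz once in each coordinate.

**Lemma 2.4.** *Let $\mathcal E\subseteq Y^n$ have density $\varepsilon$, where $Y$ is finite. Then at least $\varepsilon^{2^n}|Y|^{2n}$ tuples $(x_i^0,x_i^1)_{i\le n}$ satisfy $(x_1^{j_1},\dots,x_n^{j_n})\in\mathcal E$ for all $j\in\{0,1\}^n$.*

We call these tuples the *boxes* of $\mathcal E$. We allow $x_i^0=x_i^1$.

**Lemma 2.5** (Blakley–Roy, [BR65]). *Let $A$ be a symmetric nonnegative $N\times N$ matrix whose entries sum to $E$. For every integer $a\ge1$, the entries of $A^a$ sum to at least $E^a/N^{a-1}$.*

## 3 Weight-One Degree and PAC Learnability

In this section, we show that a full clique with few edges of weight one forces large VC dimension. We begin with the construction that limits any statement of this kind.

### 3.1 Full Cliques from Forests

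**Lemma 3.1.** *Suppose $\mathrm{FD}(\mathcal C)\ge r\geq 1$, and write $m=m_1+\dots+m_r$ with integers $m_i\ge0$. Then $G_m^{(\omega)}(\mathcal C)$ has a full clique $Q$ with $\Delta(Q)\le\sum_i(2^{m_i}-1)$. Moreover, at most a $\sum_i2^{-m_i}$ fraction of the ordered pairs in $Q$ have weight less than $r$.*

*Proof.* Truncate a shattered $(r,m)$-forest so that tree $i$ has depth $m_i$. Let $Q$ consist of the concatenations of one branch from each tree. This is a full clique.

No point occurs in two trees, since otherwise some choice of branches would give it both labels. Hence $\omega(S,T)$ is at least the number of trees in which $S$ and $T$ use different branches. A pair of weight one therefore differs in exactly one tree, and a pair of weight less than $r$ agrees in some tree. Both bounds follow. □

Some assumption on the size of the clique is necessary, even for exactly balanced cliques.

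**Example 3.1.** Thresholds have a balanced clique on $2^k$ vertices at order $k(k+1)/2$. Take a complete binary tree of depth $k$. Give each internal node $v$ at level $i\in[k]$ a cluster of points $(v,0)$ and $(v,j,b)$, for $i<j\le k$ and $b\in\{0,1\}$. Arrange the clusters on the line as in binary search.

At its node $v$ of level $i$, a branch $s\in\{0,1\}^k$ takes the point $(v,0)$ and the points $(v,j,s_i\oplus s_j)$ for $j>i$, all with label $s_i$. If $s$ and $s'$ split at $v$, they contradict at $(v,0)$ and once more for each $j>i$ with $s_j\ne s'_j$. Their weight is thus their Hamming distance.

### 3.2 A Lower Bound on VC Dimension

For an integer $t\ge3$, let $\nu_t$ be the distribution of a random set $\zeta\subseteq X$ that contains each point independently with probability $1/t$. Define
$$p^t_x(g)=\Pr_{\zeta\sim\nu_t}[x\in\sigma(g\oplus\zeta)].$$
By **Lemma 2.3**(a), this does not depend on $g(x)$. Although $\sum_xp_x^t(g)=m$, a slightly higher moment is bounded independently of $m$. The entropy step in the proof is as in [OS07].

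**Lemma 3.2.** *If $\mathrm{VCdim}(\mathcal C)\le d$, then for every full clique, every $g$ and every integer $t\ge3$,*
$$\sum_x p_x^t(g)^2\le\sum_xp_x^t(g)^{3/2}\le41dt.$$

*Proof.* The existence of a full clique implies $d\ge1$. Let $Y\subseteq X$ have size $i\ge d$, and condition on $\zeta\setminus Y$. Any two possible values of $T(g\oplus\zeta)$ contradict inside $Y$, so concepts realizing them differ on $Y$. By **Lemma 2.1**, the entropy of $T(g\oplus\zeta)$, in natural units, is at most $d\ln(ei/d)$.

The probability of a given value is the product, over its points $x\in Y$, of the probability of the required value of $\zeta(x)$. The event $x\in\sigma(g\oplus\zeta)$ is independent of $\zeta(x)$. The entropy therefore equals $\mathbb E|\sigma(g\oplus\zeta)\cap Y|$ times the entropy of one bit of $\zeta$, which is at least $(\ln t)/t$. Removing the conditioning gives
$$\sum_{x\in Y}p^t_x(g)\le\frac{dt\ln(ei/d)}{\ln t}.$$

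Sort the probabilities in decreasing order. For $i=sdt$ with $s\ge1$, the $i$th is at most
$$\frac{\ln(est)}{s\ln t}\le\frac{2+\ln s}{s},$$
and the right side decreases in $s$. Bounding the first $dt$ terms by one and substituting $s=e^v$, we obtain
$$\sum_xp_x^t(g)^{3/2}\le dt+dt\int_0^\infty(2+v)^2e^{-v/2}\,dv=41dt.\qquad\square$$

**Theorem 3.1.** *Every full clique $Q$ in $G_m^{(\omega)}(\mathcal C)$ satisfies $\bar\Delta(Q)\ge m$ and*
$$\mathrm{VCdim}(\mathcal C)\ge\frac{m}{328\log(2\bar\Delta(Q)/m)}.$$
*Conversely, for every $D\ge m$, some class of VC dimension $\lceil m/\lfloor\log(2D/m)\rfloor\rceil$ has a full clique $Q$ of order $m$ with $\Delta(Q)\le D$.*

*Proof.* For $S\in Q$ and $x\in\mathrm{supp}(S)$, let $k(S,x)$ count the members of $Q$ that contradict $S$ at $x$ only. These are exactly the possible values of $T(g\oplus x)$ for $g$ consistent with $S$. Thus $k(S,x)\ge1$, and the degree of $S$ in $W_1$ is $\sum_xk(S,x)\ge m$.

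Let $g$ be uniform among the labelings consistent with $S$. Each possible value $T$ of $T(g\oplus x)$ has probability $2^{-|\mathrm{supp}(T)\setminus\mathrm{supp}(S)|}$. Hence $\mathbb E|\sigma(g\oplus x)\setminus\sigma(g)|$ is the entropy of $T(g\oplus x)$ in bits, and is at most $\log k(S,x)$. Put $s=\log(\bar\Delta(Q)/m)$. All supports have size $m$, so concavity gives, for uniform $g\in\{0,1\}^X$,
$$\mathbb E\sum_{x\in X}|\sigma(g\oplus x)\oplus\sigma(g)|\le2ms.\tag{1}$$

Let $f_y(g)=\mathbf 1[y\in\sigma(g)]$. We use the usual Fourier formulas for the squared norm, total influence and noise operator [O'D14]. The first two, together with (1), give
$$\sum_{y,Y}\hat f_y(Y)^2=m,\qquad\sum_{y,Y}|Y|\hat f_y(Y)^2=\frac14\sum_{x,y}\mathbb E\big(f_y(g)-f_y(g\oplus x)\big)^2\le\frac{ms}2.$$
Take $t=4(\lfloor s\rfloor+1)$. By Jensen's and Bernoulli's inequalities,
$$\mathbb E\sum_yp^t_y(g)^2=\sum_{y,Y}(1-2/t)^{2|Y|}\hat f_y(Y)^2\ge m(1-2/t)^s\ge\frac m2.$$
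If $d=\mathrm{VCdim}(\mathcal C)$ is finite, **Lemma 3.2** now yields $m/2\le164d(s+1)$. This is the claimed bound.

For the converse, put $\ell=\lfloor\log(2D/m)\rfloor$ and $r=\lceil m/\ell\rceil$. Apply **Lemma 3.1** to $\mathrm{Thr}_r$ with all $m_i\le\ell$. Then $\Delta(Q)\le\sum_im_i2^{m_i-1}\le m2^{\ell-1}\le D$. □

**Corollary 3.1.** *The following are equivalent.*

1. *$\mathcal C$ is not PAC learnable.*
2. *$\Delta_m(\mathcal C)=m$ for all $m$.*
3. *$\liminf_{m\to\infty}\frac1m\log\Delta_m(\mathcal C)=0$.*

*Moreover, for every $\varepsilon>0$, some PAC learnable class has $\Delta_m\le2^{\varepsilon m}$ for all large $m$.*

*Proof.* The labelings of a shattered set of size $m$ form a full clique with $\Delta(Q)=m$, the least possible value. So 1 implies 2, which implies 3. If the VC dimension is at most $d$, with $1\le d<\infty$, then **Theorem 3.1** gives $\Delta_m\ge\frac m2\,2^{m/(328d)}$. So 3 implies 1. For the last claim, apply **Lemma 3.1** to $\mathrm{Thr}_r$ with $r>1/\varepsilon$ and nearly equal $m_i$. □

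## 4 The Growth Rate of the Weight-One Degree

We now show that, for any class with finite VC dimension and positive forest dimension, the construction of **Lemma 3.1** is optimal up to a constant factor.

### 4.1 Light Edges and Forest Dimension

**Theorem 4.1.** *For all $d,r,L\in\mathbb Z^+$ there is $c>0$ with the following property. Suppose that $\mathrm{VCdim}(\mathcal C)\le d$ and that $\mathcal C$ shatters no $(r+1,L)$-forest. Then, for every $m$ and every full clique $Q$ in $G_m^{(\omega)}(\mathcal C)$,*
$$|\{(S,T)\in Q^2:\omega(S,T)\le r\}|\ge c\,4^m\qquad\text{and}\qquad\Delta(Q)\ge\tfrac12\,c^{1/r}\,2^{m/r}.$$

The proof rests on the following proposition, which we prove in **Section 4.3**.

**Proposition 4.1.** *For all $d,n,L,B\in\mathbb Z^+$, the following holds for every sufficiently large integer $t$, depending only on these parameters. Fix a full clique of a class $\mathcal C$ with $\mathrm{VCdim}(\mathcal C)\le d$. For each $h\in\{0,1\}^X$, let $A(h)\subseteq X$ have size at most $Bt$. Suppose that, for independent uniform $h$ and $\zeta\sim\nu_t$,*
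$$\Pr\big[\,|\zeta\cap A(h)\cap\sigma(h\oplus\zeta)|\ge n\,\big]\ge1/8.\tag{2}$$
*Then $\mathcal C$ shatters an $(n,L)$-forest.*

*Proof of **Theorem 4.1**.* Put $K=41d$, $\varepsilon=(8K)^{-8}$ and $B=K\varepsilon^{-3/2}$. Fix $t\ge3$ as in **Proposition 4.1** with $n=r+1$, and let $t'=(8K)^2t$. Define
$$A(h)=\{x:p_x^t(h)\ge\varepsilon\}.$$
By **Lemma 3.2**, $|A(h)|\le Bt$.

Draw a uniform $h$, $\zeta\sim\nu_t$ and $\zeta'\sim\nu_{t'}$ independently. Let $S=T(h\oplus\zeta)$ and $S'=T(h\oplus\zeta')$, and let $I$ be the intersection of their supports. Every contradiction between $S$ and $S'$ lies in $I\cap(\zeta\cup\zeta')$.

Given $h$, the event $x\in I$ has probability $p^t_x(h)p^{t'}_x(h)$, and is independent of $\zeta(x)$ and $\zeta'(x)$. Cauchy–Schwarz and **Lemma 3.2** therefore give
$$\mathbb E|I|\le K\sqrt{tt'}=8K^2t,\qquad\mathbb E|I\cap\zeta'|\le\frac{8K^2t}{t'}=\frac18.$$
Since $\sum_{x\notin A(h)}p_x^t(h)^2\le\sqrt\varepsilon Kt$, they also give
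$$\mathbb E|(I\cap\zeta)\setminus A(h)|\le\frac1t\sqrt{\sqrt\varepsilon Kt\cdot Kt'}=\frac18.$$
Finally, **Proposition 4.1** shows that $|I\cap\zeta\cap A(h)|>r$ with probability less than $1/8$. By Markov's inequality and a union bound, with probability at least $1/2$,
$$\omega(S,S')\le r\qquad\text{and}\qquad|I|\le64K^2t.\tag{3}$$

The labelings $h\oplus\zeta$ and $h\oplus\zeta'$ are each uniform, and their pairs of bits are independent across points. Any particular pair of datasets is thus drawn with probability at most $2^{-(2m-|I|)}$. It follows that at least $c4^m$ pairs satisfy (3), where $c=2^{-64K^2t-1}$.

By **Lemma 2.3**(c), some vertex has at least $c2^m$ vertices within distance $r$ in $W_1$. There are at most $(\Delta(Q)+1)^r\le(2\Delta(Q))^r$ such vertices, which proves the second bound. □

**Theorem 4.2.** *Every concept class $\mathcal C$ satisfies exactly one of the following.*

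1. *$\mathrm{FD}(\mathcal C)=0$, and there is no full clique for large $m$.*
2. *$\mathrm{VCdim}(\mathcal C)<\infty$ and $r=\mathrm{FD}(\mathcal C)\ge1$. In this case there is $c_{\mathcal C}>0$ such that, for all $m$,*
$$c_{\mathcal C}\,2^{m/r}\le\Delta_m(\mathcal C)\le2r\,2^{m/r}.$$
*Moreover, $r$ is the least integer $w$ for which the fraction of ordered pairs of weight at most $w$ is bounded away from zero over all full cliques of $\mathcal C$.*
3. *$\mathrm{VCdim}(\mathcal C)=\infty$, and $\Delta_m(\mathcal C)=m$ for all $m$.*

*Proof.* The three conditions on the dimensions are exhaustive and mutually exclusive. Case 1 is **Lemma 2.2**, and case 3 is **Corollary 3.1**. In case 2, there is an $L$ for which no $(r+1,L)$-forest is shattered, so **Theorem 4.1** gives both lower bounds. **Lemma 3.1**, with $m_i\in\{\lfloor m/r\rfloor,\lceil m/r\rceil\}$, gives the upper bound on $\Delta_m$. In the same clique, at most an $r2^{-\lfloor m/r\rfloor}$ fraction of the pairs have weight less than $r$. □

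Taking $r=d$ and $L=1$ in **Theorem 4.1** gives the optimal exponent at each fixed VC dimension.

**Corollary 4.1.** *For every $d\ge1$ there is $c_d>0$ such that $\Delta_m(\mathcal C)\ge c_d2^{m/d}$ for all $m$ and all classes of VC dimension at most $d$. The class $\mathrm{Thr}_d$ has $\Delta_m\le2d\,2^{m/d}$.*

**Example 4.1.** Affine halfspaces in $\mathbb R^k$ have VC dimension $k+1$, but $\Delta_m=\Theta(2^{m/k})$. Indeed, the halfspaces $\sum_ix_i/\theta_i\ge1$ realize $\mathrm{Thr}_k$ on the coordinate axes, so $\mathrm{FD}\ge k$. A shattered $(n,L)$-forest yields at least $2^{nL}$ labelings of at most $n2^L$ points. Halfspaces induce $O(N^k)$ labelings of $N$ points, so $\mathrm{FD}\le k$.

### 4.2 Two Lemmas on Trees

We will construct the forest in **Proposition 4.1** one tree at a time. Each new tree will be compatible with only a fraction of the choices of branches in the earlier trees. Our first lemma repairs this by pruning.

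A *subtree of depth $0$* of a binary tree is a leaf. A *subtree of depth $\ell\ge1$* is a node together with a subtree of depth $\ell-1$ at or below each of its two children.

**Lemma 4.1.** *Fix $k,\ell\ge1$ and $\delta>0$, and let $L$ be sufficiently large. Take $k$ complete binary trees of depth $L$. Every subset of density at least $\delta$ in the product of their leaf sets contains the product of the leaf sets of $k$ subtrees of depth $\ell$.*

*Proof.* Let $k=1$. If a set of leaves contains no subtree of depth $\ell$, then on one side of the root it contains no subtree of depth $\ell-1$. The usual Sauer–Shelah induction bounds its size by $\sum_{j<\ell}\binom Lj=o(2^L)$.

For $k>1$, let $L'$ suffice for one tree and density $\delta/2$. By averaging, we may restrict the first tree to the descendants of a node at height $L'$ while keeping density at least $\delta$. At least a $\delta/2$ fraction of the choices in the other $k-1$ trees then have a fiber of density at least $\delta/2$. There are at most $2^{2^{L'}}$ possible fibers, so one such fiber is shared by at least a $(\delta/2)2^{-2^{L'}}$ fraction of the choices. Apply the case $k=1$ to this fiber and the induction hypothesis to these choices. □

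Let $P$ be a finite family of subsets of $X$, with repetitions allowed. A *tree in $P$* is a complete binary tree whose leaves carry members of $P$ and whose internal nodes carry points. If a node carries $x$, the leaves on its left must omit $x$ and the leaves on its right must contain $x$. For a leaf $u$, let $\mathrm{path}(u)$ be the set of points on its ancestors. A subtree of a tree in $P$ is again a tree in $P$.

The next lemma extends the balanced example argument of [AMSY24] to many cliques at once. Its essential feature is that the fraction of $\Omega$ retained depends only on $R$ and $L$.

**Lemma 4.2.** *For all integers $L\ge0$ and $R,q\ge1$, and every $c\in(0,1]$, there are $c',\gamma>0$ such that the following holds for every $M\ge1$.*

*Let $P$ be a nonempty finite family of subsets of $X$ of size at most $R$, with the uniform measure. Let $Z$ be a finite probability space, let $1\le|\Omega|\le q$, and let $\mathcal G\subseteq Z\times P$ have measure at least $c$. Suppose that sets $\sigma(\lambda,z,u)\subseteq X$, indexed by $\Omega\times Z\times P$, satisfy:*

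(i) *$\sum_x\Pr_z[x\in\sigma(\lambda,z,u)]^2\le M$ for all $\lambda$ and $u$.*

(ii) *For all $\lambda$ and all $(z,u)\in\mathcal G$, at most $\gamma M^{-L}|P|$ members $u'\in P$ have*
$$\sigma(\lambda,z,u)\cap\sigma(\lambda,z,u')\cap(u\oplus u')=\emptyset.$$

*Then there are a tree of depth $L$ in $P$, a set $Z'\subseteq Z$ of measure at least $c'$, and a set $\Omega'\subseteq\Omega$ with $|\Omega'|\ge(2R)^{-(2^L-1)}|\Omega|$, such that*
$$(z,u)\in\mathcal G\quad\text{and}\quad\mathrm{path}(u)\subseteq\sigma(\lambda,z,u)$$
*for every leaf $u$, every $z\in Z'$ and every $\lambda\in\Omega'$.*

*Proof.* We induct on $L$. For $L=0$, choose a $u$ whose fiber in $\mathcal G$ has measure at least $c$. For $L\ge1$, set
$$J=2R\,2^q,\qquad\rho=\frac{c^2}{4J},\qquad\theta=\frac{c^2\rho^2}{16\cdot2^q},$$
and require $\gamma\le c^2/(2q)$.

A *key* is a pair $\kappa=(x,\Theta)$ with $x\in X$, $\Theta\subseteq\Omega$ and $|\Theta|\ge|\Omega|/(2R)$. We use three terms for keys.

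- The pair $(z,u)$ *holds* $\kappa$ if $(z,u)\in\mathcal G$ and $x\in\sigma(\lambda,z,u)$ for all $\lambda\in\Theta$.
- The key is *popular for $u$* if $(z,u)$ holds it with probability at least $\rho$ over $z$. By (i), at most $2^qM/\rho^2$ keys are popular for any $u$.
- The key *separates* $u$ and $u'$ if $x\in u\oplus u'$. At most $J$ keys separate any pair.

**Choosing the root.** Draw $z,u,u'$ independently. Both $(z,u)$ and $(z,u')$ lie in $\mathcal G$ with probability at least $c^2$. By (ii), with probability at least $c^2/2$ they do so and, in addition, the intersection in (ii) is nonempty for every $\lambda$. Since $|u\oplus u'|\le2R$, they then hold a common separating key. Discarding the keys that are unpopular for $u$ or $u'$ costs probability at most $J\rho=c^2/4$.

For $\kappa=(x,\Theta)$ and $b\in\{0,1\}$, let $P_\kappa^b$ consist of those $u$ for which $\kappa$ is popular and $\mathbf 1[x\in u]=b$. Let $\alpha_\kappa^b$ be its measure in $P$. Let $\beta_\kappa^b(z)\le\alpha_\kappa^b$ be the measure in $P$ of those $u\in P_\kappa^b$ for which $(z,u)$ holds $\kappa$. The preceding observations give
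$$\sum_\kappa\mathbb E_z[\beta^0_\kappa\beta^1_\kappa]\ge\frac{c^2}8,\qquad\sum_\kappa(\alpha^0_\kappa+\alpha^1_\kappa)\le\frac{2^qM}{\rho^2},\qquad\sum_\kappa\alpha^0_\kappa\alpha^1_\kappa\le\frac J2.$$

By the second inequality, keys with $\min_b\alpha^b_\kappa<\theta/M$ contribute at most $\theta2^q/\rho^2=c^2/16$ to the first sum. Comparing the remainder with the third sum, we find a key $\kappa=(x,\Theta)$ with
$$\alpha^0_\kappa,\alpha^1_\kappa\ge\frac\theta M\qquad\text{and}\qquad\mathbb E_z[\beta^0_\kappa\beta^1_\kappa]\ge\frac\rho2\,\alpha^0_\kappa\alpha^1_\kappa.$$
Hence there is a set $Z_0$ of measure at least $\rho/4$ on which $\beta^b_\kappa\ge(\rho/4)\alpha^b_\kappa$ for both values of $b$.

**Building the two sides.** Apply the induction hypothesis to $P^0_\kappa$, to $\Theta$, and to the pairs in $Z_0\times P^0_\kappa$ that hold $\kappa$. These pairs have measure at least $\rho^2/16$ in $Z\times P^0_\kappa$. We obtain a tree of depth $L-1$, a set $\Omega_1\subseteq\Theta$, and a set $Z_1\subseteq Z_0$ whose measure is at least a constant $c_1>0$.

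Apply the hypothesis again to $P^1_\kappa$, to $\Omega_1$, and to the pairs in $Z_1\times P^1_\kappa$ that hold $\kappa$. These have measure at least $c_1\rho/4$ in $Z\times P^1_\kappa$. We obtain a second tree, a set $\Omega'\subseteq\Omega_1$, and a set $Z'\subseteq Z_1$ whose measure is at least a constant $c'>0$.

Both applications use the original space $Z$, so (i) persists. Condition (ii) persists if $\gamma$ is small enough in terms of $L,R,q,c$, because
$$\gamma M^{-L}|P|\le(\gamma/\theta)M^{-(L-1)}|P^b_\kappa|.$$
Join the two trees under a root carrying $x$. For $z\in Z'$ and every leaf $u$, the pair $(z,u)$ holds $\kappa$, so the required inclusions hold. Finally,
$$\frac{|\Omega'|}{|\Omega|}\ge(2R)^{-1-2(2^{L-1}-1)}=(2R)^{-(2^L-1)}.\qquad\square$$

### 4.3 Constructing a Shattered Forest

Hypothesis (2) supplies many sets of $n$ points that lie in the support after all of them are flipped. We first turn these into many $n$-dimensional grids of flips. The grids yield $n$ families of flip sets that can be combined with constant probability. We then find one tree in each family.

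*Proof of **Proposition 4.1**.* Define parameters in decreasing order of $i$. Put $L_n=L$ and
$$a_i=n4^{L_i},\qquad\delta_i=(4a_i)^{-2^{L_i}}.$$
For $i>1$, choose $L_{i-1}\ge L_i$ large enough for **Lemma 4.1** with $k=i-1$, $\ell=L_i$ and $\delta=\delta_i$.

Throughout the proof, a *constant* is a positive number depending only on $d,n,L,B$. In particular, it does not depend on $t$ or on the clique.

**Step 1: Many boxes.** Let $\mathcal E(h,\zeta)$ be the set of tuples $(x_1,\dots,x_n)$ of distinct points of $A(h)$ such that
$$\{x_1,\dots,x_n\}\subseteq\sigma(h\oplus\zeta\oplus x_1\oplus\dots\oplus x_n).$$
Fix $h$ and an $n$-element set $Y\subseteq A(h)$. Removing $Y$ from a set $\zeta\supseteq Y$ multiplies its $\nu_t$-probability by $(t-1)^n$. Therefore
$$\Pr_\zeta[Y\subseteq\zeta\cap\sigma(h\oplus\zeta)]\le(t-1)^{-n}\Pr_\zeta[Y\subseteq\sigma(h\oplus\zeta\oplus Y)].$$
Summing over $Y$ and using (2) gives $\mathbb E|\mathcal E(h,\zeta)|\ge(t/2)^n/8$.

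Pad $A(h)$ to size $Bt$ with dummy elements, and define the constant $\eta$ by $2\eta=((2B)^{-n}/8)^{2^n}$. By **Lemma 2.4** and Jensen's inequality, the expected number of boxes of $\mathcal E(h,\zeta)$ is at least $2\eta(Bt)^{2n}$.

Call a tuple $(x_i^0,x_i^1)_{i\le n}$ *stable for $h$* if it is a box of $\mathcal E(h,\zeta)$ with probability at least $\eta$ over $\zeta$. The other tuples contribute at most $\eta(Bt)^{2n}$ to the expectation. So the expected number of stable boxes is at least $\eta(Bt)^{2n}$.

**Step 2: Many grids.** Let $\Gamma$ be the graph on $\{0,1\}^X$ that joins $g$ to $g\oplus x$ when $p_x^t(g)\ge\eta$. This relation is symmetric. Put $M=41d\eta^{-3/2}t$. By **Lemma 3.2**, for every $g$,
$$\deg_\Gamma(g)\le M\qquad\text{and}\qquad\sum_xp^t_x(g)^2\le M.\tag{4}$$

We record a walk in $\Gamma$ by its starting vertex and its sequence of flipped points. It is a *$\zeta$-walk* if each of its edges $\{g,g\oplus x\}$ satisfies $x\in\sigma(g\oplus\zeta)$. By **Lemma 2.3**(a), this may be checked at either end of the edge. In particular, the reverse of a $\zeta$-walk is a $\zeta$-walk.

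Consider a tuple $(g;w_1,\dots,w_n)$ with $w_i\in X^{2k_i}$. For an integer vector $j$ with $0\le j_i\le k_i$, let the *lattice point* $g[j]$ be obtained from $g$ by making the first $2j_i$ flips of $w_i$, for every $i$. The tuple is a *$\zeta$-grid of shape $(k_1,\dots,k_n)$* if $w_i$ is a $\zeta$-walk from $g[j]$ for every $i$ and every $j$ with $j_i=0$. For fixed $\zeta$, the *density* of a shape is the number of $\zeta$-grids of that shape divided by $2^{|X|}M^{2\sum_i k_i}$.

A stable box of $\mathcal E(h,\zeta)$ gives a $\zeta$-grid of shape $(1,\dots,1)$, with
$$g=h\oplus x_1^0\oplus\dots\oplus x_n^0,\qquad w_i=(x_i^0,x_i^1).$$
Indeed, $g[j]=h\oplus x_1^{j_1}\oplus\dots\oplus x_n^{j_n}$, so $x_i^{j_i}\in\sigma(g[j]\oplus\zeta)$. By stability, the edge at $g[j]$ in direction $x_i^{j_i}$ lies in $\Gamma$. Every edge of the grid is of this form. The grid determines $h$ and the box, so this shape has expected density at least the constant $\eta(Bt/M)^{2n}$.

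Next, fix $\zeta$ and suppose that a shape with $k_i=1$ has density $\delta$. We claim that replacing $k_i$ by $a_i$ gives density at least $\delta^{a_i}$. Let $V$ be the set of tuples $(g;(w_l)_{l\ne i})$ in which each $w_l$ is a walk of length $2k_l$ from $g$ in $\Gamma$. Then
$$|V|\le N:=2^{|X|}M^{2\sum_{l\ne i}k_l}.$$
Regard a $\zeta$-grid with $w_i=(x,x')$ as an arc from $(g;(w_l)_{l\ne i})$ to $(g\oplus x\oplus x';(w_l)_{l\ne i})$. Both ends lie in $V$. Reversing $w_i$ shows that the matrix counting these arcs is symmetric. Its entries sum to $\delta NM^2$, so **Lemma 2.5** gives at least $\delta^{a_i}NM^{2a_i}$ sequences of $a_i$ consecutive arcs. These concatenate to distinct $\zeta$-grids of the new shape, proving the claim.

Apply the claim for each $i$, and then Jensen's inequality over $\zeta$. The shape $(a_1,\dots,a_n)$ has expected density at least a constant.

Let $\Lambda=2\sum_ia_i$. For each $\zeta$, at most $\Lambda^22^{|X|}M^{\Lambda-1}$ grids of this shape repeat a point among their $\Lambda$ flips. This is because each flip has at most $M$ choices, while a repeated flip is determined by its earlier occurrence. For large $t$, we may discard these grids and retain constant expected density.

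**Step 3: Many flips remain in the support.** Take a remaining $\zeta$-grid and a line of $a_i+1$ lattice points in direction $i$. The datasets $T(g[j]\oplus\zeta)$ along this line are distinct. Indeed, the first point flipped after $g[j]$ belongs to $\sigma(g[j]\oplus\zeta)$ and is never flipped back.

By **Lemma 2.3**(d), at most $4^{L_i}$ lattice points on the line have $|\sigma(g[j]\oplus\zeta)\cap w_i|\le2L_i$. Here and below, a walk without repeated flips is also viewed as a set of points. Since $4^{L_i}/(a_i+1)<1/n$, a union bound gives a lattice point $g[j]$ with
$$|\sigma(g[j]\oplus\zeta)\cap w_i|\ge2L_i+1\qquad\text{for all }i.$$

Split $w_i$ after its first $2j_i$ flips. One part contains at least $L_i+1$ points of this support. If the first part does, call it $u_i$ and put $j'_i=0$. Otherwise, let $u_i$ be the reverse of the second part and put $j'_i=a_i$. With $b=g[j']$, each $u_i$ is a walk from $b$ in $\Gamma$, and
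$$g[j]=b\oplus u_1\oplus\dots\oplus u_n.$$

The number of possible pairs $(j,j')$ is bounded by a constant. Fix one that accounts for a constant expected density of grids. This fixes the lengths $R_i\le2a_i$ of the walks $u_i$. Each tuple $(b;u_1,\dots,u_n)$ arises from at most $M^{\Lambda-\sum_i R_i}$ of these grids, since the grid is recovered by extending the walks $u_i$ in $\Gamma$.

By averaging, we may now fix $b$ so that the following holds. Let $P_i$ be the family of walks of length $R_i$ from $b$ in $\Gamma$ with no repeated flip. Write
$$y(\zeta,u_1,\dots,u_n)=b\oplus\zeta\oplus u_1\oplus\dots\oplus u_n.$$
Let $\mathcal G_0$ consist of the tuples $(\zeta,u_1,\dots,u_n)$, with $u_i\in P_i$, such that the $u_i$ are pairwise disjoint and $|\sigma(y)\cap u_i|\ge L_i+1$ for all $i$. Then, for a constant $c_0$,
$$\mathbb E_\zeta\big|\{(u_1,\dots,u_n):(\zeta,u_1,\dots,u_n)\in\mathcal G_0\}\big|\ge c_0M^{\sum_i R_i}.$$
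Since $|P_i|\le M^{R_i}$, the set $\mathcal G_0$ has measure at least $c_0$ under the product of $\nu_t$ and the uniform measures on the $P_i$. It also follows that $|P_i|\ge c_0M^{R_i}$.

Fix a tuple in $\mathcal G_0$. If replacing $u_i$ by $u'\in P_i$ leaves $T(y)$ unchanged, then $u'$ contains $\sigma(y)\cap u_i$. In particular, it contains $L_i+1$ prescribed points. Choosing their positions and then the other flips, we bound the number of such $u'$ by
$$R_i^{L_i+1}M^{R_i-L_i-1}\le\frac{R_i^{L_i+1}}{c_0M}\cdot M^{-L_i}|P_i|.\tag{5}$$

**Step 4: Extracting the trees.** For $i=0,\dots,n$, we construct a tree of depth $L_i$ in each of $P_1,\dots,P_i$, and a set $\mathcal G_i$ of tuples $(\zeta,u_{i+1},\dots,u_n)$ whose measure is at least a constant $c_i$. We require that every tuple of $\mathcal G_i$ and every choice of leaves $u_1,\dots,u_i$ satisfy
$$(\zeta,u_1,\dots,u_n)\in\mathcal G_0\qquad\text{and}\qquad\mathrm{path}(u_l)\subseteq\sigma(y)\quad\text{for all }l\le i.\tag{6}$$
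For $i=0$ there are no trees, and the set $\mathcal G_0$ suffices.

Given stage $i-1$, apply **Lemma 4.2** with depth $L_i$ and the following data.

- $P=P_i$, $R=2a_i$ and $\mathcal G=\mathcal G_{i-1}$.
- $\Omega$ is the set of choices $\lambda=(u_1,\dots,u_{i-1})$ of leaves in the existing trees. It is a singleton if $i=1$.
- $Z$ is the product space of tuples $z=(\zeta,u_{i+1},\dots,u_n)$.
- $\sigma(\lambda,z,u_i)=\sigma(y(\zeta,u_1,\dots,u_n))$.

The vector $(\Pr_z[x\in\sigma(\lambda,z,u_i)])_x$ is an average of vectors $(p_x^t(g))_x$. Condition (i) therefore follows from (4) and convexity. The parameters $L_i$, $R$, $|\Omega|$ and $c_{i-1}$ are constants, and hence so is $\gamma$. By **Lemma 2.3**(b) and (5), condition (ii) holds once $t$, and with it $M$, is large enough.

We obtain a tree in $P_i$, a set $\mathcal G_i=Z'$, and a set $\Omega'$ of density at least $\delta_i$ in $\Omega$. Property (6) holds whenever $\lambda\in\Omega'$. If $i>1$, the choice of $L_{i-1}$ lets us use **Lemma 4.1** to prune the earlier trees to depth $L_i$, so that every remaining choice of leaves lies in $\Omega'$. Pruning only shrinks the sets $\mathrm{path}(u_l)$. This completes stage $i$.

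After stage $n$, fix any $\zeta\in\mathcal G_n$. At each node carrying a point $x$, give the left edge the label $(b\oplus\zeta)(x)$ and the right edge the opposite label. We claim that the resulting $(n,L)$-forest is shattered.

Choose leaves $u_1,\dots,u_n$, and let $x\in\mathrm{path}(u_i)$. Some leaf $u'$ of tree $i$ contains $x$. By (6), the tuple with $u'$ in place of $u_i$ lies in $\mathcal G_0$, so $x\notin u_l$ for all $l\ne i$. Hence
$$y(x)=(b\oplus\zeta)(x)\oplus\mathbf 1[x\in u_i],$$
which is the label of $x$ on the branch to $u_i$. Also $x\in\sigma(y)$ by (6). All $n$ branches are therefore contained in the realizable dataset $T(y)$. □

## 5 Future Work

**Corollary 4.1** has the optimal exponent, but its constant is extremely small. When $d$ divides $m$, **Lemma 3.1** gives $\Delta_m(\mathrm{Thr}_d)\le d(2^{m/d}-1)$. This value is optimal when $d=m$, and we ask whether it always is.

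**Question 5.1.** *Does every class of VC dimension $d$ satisfy $\Delta_m\ge d(2^{m/d}-1)$ for all $m\ge d\ge1$?*

**Theorem 3.1** applies to the average degree of $W_1$, whereas **Theorem 4.2** concerns the maximum degree.

**Question 5.2.** *For a class of finite VC dimension and forest dimension $r\ge1$, does every full clique of order $m$ satisfy $\bar\Delta(Q)=\Omega(2^{m/r})$?*

Our lower bounds use the VC dimension only through **Lemma 2.1**, which fails for partial concept classes.

**Question 5.3.** *Does **Theorem 4.2** hold for partial concept classes?*
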